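# DIMENSION-FREE MAXBIAS BOUNDS FOR REGRESSION S-ESTIMATES WITH INDEPENDENT REGRESSORS

Claude

*Autonomous unpublished manuscript*

We ask whether the maximum bias of a multiple regression S-estimate with intercept can be read off from the simple regressions on the individual regressors. Suppose that the uncontaminated regressors are independent, that the score is concave in the squared residual, and that the error density is positive and convex in the squared error. We show that the maxbias then lies between one and ten times the largest simple regression maxbias, at the same contamination fraction $\varepsilon$. This holds in every dimension and for all nondegenerate marginal distributions. For symmetric unimodal regressors the factor is $\sqrt2$, which is best possible. For normal scale mixtures it is 1, which explains a numerical finding of Berrendero and Zamar on Student regressors. The same conclusions hold for the least median of squares with normal errors and $\varepsilon\le0.45$. Under normal errors the factor for arbitrary marginals is $1+O(\varepsilon)$ for these estimates; for the least median of squares it is at most 1.37 at $\varepsilon=0.1$ and 2.44 at $\varepsilon=0.3$. As an application we obtain a bias bound that needs no model for the marginals.

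*AMS 2020 subject classification.* 62F35, 60E15.

*Key words and phrases.* Maxbias curve, S-estimates, independent regressors, concentration function, cube slicing.

## 1. Introduction

The maxbias curve, which goes back to Huber (1964), records the largest asymptotic bias that a fraction $\varepsilon$ of outliers can cause. For the regression S-estimates of Rousseeuw and Yohai (1984) it was found by Martin, Yohai and Zamar (1989) under elliptical regressors. In the Gaussian case it does not depend on the number $p$ of regressors, and this is one of the main arguments for these estimates.

Berrendero and Zamar (2001) removed ellipticity and allowed for an intercept. Berrendero, Mendes and Tyler (2007) treated MM- and CM-estimates and obtained closed forms for independent Cauchy regressors. Ando and Kimura (2015) considered larger neighborhoods, and Adrover and Ruiz (2025) give a recent account of the literature. Outside the elliptical and stable families, however, the general formula involves a nonconvex search over all directions of $\mathbb R^p$. It does not show what happens as $p$ grows.

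Berrendero and Zamar carried out this search numerically for $p=2$. In their Section 5.1 they noticed that, with two independent Student regressors, only the one with fewer degrees of freedom affected the curve. This suggests a question that seems not to have been raised:

*If the regressors are independent, how much larger can the maxbias of the multiple regression be than that of the worst simple regression?*

The obvious bound is a factor $\sqrt p$. It is not clear that one can do better, since the outliers may be placed in any direction and need not respect independence. Under a convexity condition met by the usual scores and error distributions, we show that $\sqrt p$ can be replaced by

(i) 10 for arbitrary marginals, with no moments or densities assumed;

(ii) $\sqrt2$ for symmetric unimodal marginals, and by no smaller constant;

(iii) 1 for normal scale mixtures.

For normal errors the constant in (i) can be greatly reduced in the practical range of $\varepsilon$, and it tends to 1 as $\varepsilon\to0$.

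The problem concerns the concentration of sums of independent variables. For the maximum of a density, the sharp constant $\sqrt2$ follows from Ball (1986) and Rogozin (1987); see also Bobkov and Chistyakov (2014). For general distributions, the inequalities of Kesten (1969), Bobkov and Chistyakov (2015) and Rudelson and Vershynin (2015) lose a constant factor in probability. We cannot afford such a loss. For an estimate with breakdown point $1/2$ the relevant level is $1-2\varepsilon$, so a constant factor changes the contamination fraction and makes the bound empty for small $\varepsilon$. Our main tool, Theorem 2, is an inequality in which the whole loss is in the scale and none is in the level. Statements (ii) and (iii) are easier. The first rests on Ball's theorem, and the second on a conditioning argument of the kind used by Eskenazis, Nayar and Tkocz (2018).

Section 2 fixes the notation and Section 3 states the main result. Section 4 treats normal errors. Section 5 studies particular configurations, including those that give lower bounds on the constants. Section 6 contains the bias bound and Section 7 some open points. The proofs are in the Appendix.

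## 2. Notation and technical background

Let $H_0$ be the distribution of $(y,\mathbf x)$ in the model
$$y=\alpha_0+\boldsymbol\theta_0'\mathbf x+\sigma_0u,$$
where $u$ is independent of $\mathbf x=(x_1,\dots,x_p)'$. The neighborhood $V_\varepsilon(H_0)$ consists of all $H=(1-\varepsilon)H_0+\varepsilon\tilde H$ with $\tilde H$ arbitrary. Given a score $\chi$ and $b\in(0,1)$, the S-estimate $(T_0(H),\mathbf T(H))$ minimizes over $(\alpha,\boldsymbol\theta)$ the scale
$$\inf\{\sigma>0:\ E_H\,\chi((y-\alpha-\boldsymbol\theta'\mathbf x)/\sigma)\le b\}.\tag{1}$$
The least median of squares (LMS) corresponds to $\chi(z)=1\{|z|>1\}$ and $b=1/2$. Throughout, $0<\varepsilon<\min(b,1-b)$, $w=1-\chi$, and we assume the following.

**A1.** *The error density $f_0$ is even, positive and strictly decreasing on $(0,\infty)$.*

**A2.** *The score $\chi$ is even, nondecreasing on $[0,\infty)$ and continuous at $0$. It has finitely many jumps, $\chi(0)=0$ and $\chi(\infty)=1$.*

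**A3.** *Under $H_0$, the variables $x_1,\dots,x_p$ are independent and nondegenerate.*

By equivariance we take $\alpha_0=0$, $\boldsymbol\theta_0=\mathbf 0$ and $\sigma_0=1$, except in Section 6. The maxbias is
$$B(\varepsilon)=\sup_{H\in V_\varepsilon(H_0)}\|\mathbf T(H)\|.$$
The units of the $x_j$ are arbitrary. The Euclidean norm therefore covers standardization by any diagonal scatter matrix, including the covariance matrix when it exists.

Let $s=s(\varepsilon)$ solve $(1-\varepsilon)Ew(u/s)=1-b$, and put
$$k(z)=\frac{Ew((u-z)/s)}{Ew(u/s)},\qquad \delta=\frac{\varepsilon}{1-b},\qquad \eta=1-\delta.\tag{2}$$
The function $k$ is even and continuous, and it decreases strictly from 1 to 0 on $[0,\infty)$. We call any such function a *kernel*. The concentration of a random variable $X$ is
$$Q(X)=\sup_{a\in\mathbb R}Ek(X-a).$$

For S-estimates, Theorem 1 and Corollary 1(b) of Berrendero and Zamar (2001) state that
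$$B(\varepsilon)=\sup\{\|\boldsymbol\theta\|:\ Q(\boldsymbol\theta'\mathbf x)\ge\eta\}.\tag{3}$$
This holds under A1 and A2 whenever $\mathbf x$ is not concentrated on a hyperplane. Their condition on $(\alpha,\boldsymbol\theta)$ is $(1-\varepsilon)E\chi((u-\alpha-\boldsymbol\theta'\mathbf x)/s)\le b$, which is the same as $Ek(\alpha+\boldsymbol\theta'\mathbf x)\ge\eta$.

In particular, the same estimate in a simple regression model with regressor $x_j$ and error $u$ has maxbias
$$B_j(\varepsilon)=\sup\{t\ge0:\ Q(tx_j)\ge\eta\}.\tag{4}$$
Write $\bar B(\varepsilon)=\max_jB_j(\varepsilon)$. Adding an independent variable cannot increase $Q$, so $\bar B(\varepsilon)\le B(\varepsilon)\le\sqrt p\,\bar B(\varepsilon)$.

## 3. The main result

Let $\mathcal K$ be the class of even continuous functions $h$ such that $h(0)=1$, $h(\infty)=0$ and $t\mapsto h(\sqrt t)$ is convex. Our last assumption is:

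**A4.** *The kernel $k$ belongs to $\mathcal K$.*

**LEMMA 1.** *Under A1 and A2, assumption A4 holds in the following cases:*

(a) *for every $\varepsilon$, if $\chi(\sqrt t)$ is concave and $f_0(\sqrt t)$ is convex in $t>0$;*

(b) *for the LMS with normal errors, if $\varepsilon\le0.45$.*

The condition on $\chi$ in (a) is the familiar requirement that the weights $\chi'(z)/z$ decrease with $|z|$. It holds for the Huber score $\min(z^2,1)$, the Tukey score $1-(1-z^2)_+^3$, the score $\min(|z|,1)$ and the Welsch score $1-e^{-z^2}$. The condition on $f_0$ holds for all normal scale mixtures, among them the Student, Laplace and logistic densities.

**THEOREM 1.** *Under A1–A4, for every $p$,*
$$\bar B(\varepsilon)\le B(\varepsilon)\le C\,\bar B(\varepsilon),\tag{5}$$
*where one may take*

(a) *$C=10$ in general;*

(b) *$C=2\sqrt2$ if every $x_j$ is unimodal;*

(c) *$C=\sqrt2$ if every $x_j$ is symmetric and unimodal;*

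(d) *$C=1$ if every $x_j$ is, up to a shift, a scale mixture of centered normal variables.*

Applying the theorem to the rescaled regressors $B_j(\varepsilon)x_j$ shows that the worst-case biases of the coefficients combine in quadrature, as standard errors do.

**COROLLARY 1.** *In the setting of Theorem 1, suppose that $\bar B(\varepsilon)<\infty$. For all $H\in V_\varepsilon(H_0)$ and $\mathbf c\in\mathbb R^p$,*
$$\sum_{j=1}^p\frac{T_j(H)^2}{B_j(\varepsilon)^2}\le C^2,\qquad |\mathbf c'\mathbf T(H)|\le C\Big(\sum_{j=1}^p c_j^2B_j(\varepsilon)^2\Big)^{1/2}.$$

Part (a) of Theorem 1 comes from the following inequality. The weights on its right-hand side add up to exactly one.

**THEOREM 2.** *Let $X_1,\dots,X_p$ be independent real random variables, and let $X_j'$ be an independent copy of $X_j$. Let $a\in\mathbb R$ and $\mathbf t\in[-1,1]^p$. Then*
$$Eh\Big(\sum_jt_jX_j-a\Big)\le\sum_j\frac{t_j^2}{\|\mathbf t\|^2}\,Eh(X_j-X_j')\tag{6}$$
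*in each of the following cases:*

(a) *$h\in\mathcal K$ and $\|\mathbf t\|=10$;*

(b) *$h(z)=e^{-z^2/2}$ and $\|\mathbf t\|=2$.*

## 4. Gaussian errors

In this section $u$ is standard normal, with density $\phi$, and the marginals of $\mathbf x$ remain arbitrary. Define
$$v=\frac{E[u^2w(u/s)]}{Ew(u/s)}.$$
Since $w$ is nonconstant and nonincreasing in $|u|$, we have $v<1$. Let $c(\delta)=2$ for $\delta\ge1/3$, and
$$c(\delta)=\min\Big\{2,\ \Big(\frac{-\log(1-3\delta)}{3\delta}\Big)^{1/2}\Big\}\qquad\text{for }\delta<1/3.$$

**THEOREM 3.** *Assume A2, A3 and normal errors, and suppose that $w(\sqrt t)$ is log-concave in $t\ge0$. Then (5) and Corollary 1 hold with*
$$C=\frac{c(\delta)}{\sqrt{1-v}}.$$
*For the Welsch score they hold with $C=c(\delta)\le2$.*

This theorem does not use A4. It covers the LMS and the Huber and Tukey scores for every $\varepsilon$ in our range. For the LMS one has $1-v=4(1-\varepsilon)s\phi(s)$, which gives Table 1.

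TABLE 1. *Upper bounds on $B(\varepsilon)/\bar B(\varepsilon)$ for the LMS with normal errors, valid for all $p$ and all independent regressors*

| $\varepsilon$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 | 0.40 |
|---|---|---|---|---|---|---|---|
| Bound | 1.19 | 1.37 | 1.80 | 2.29 | 2.35 | 2.44 | 2.81 |

For small contamination the factor $(1-v)^{-1/2}$ can also be removed.

**THEOREM 4.** *Assume A2, A3 and normal errors, and suppose that A4 holds for all small $\varepsilon$. There are positive constants $L$ and $\varepsilon_0$, depending only on $\chi$ and $b$, such that*
$$\bar B(\varepsilon)\le B(\varepsilon)\le(1+L\varepsilon)\bar B(\varepsilon)\qquad\text{for }\varepsilon\le\varepsilon_0.$$

The bound is uniform in $p$ and in the marginals. This is so even though the order of $B(\varepsilon)$ itself depends on the marginals: it is $\sqrt\varepsilon$ for normal regressors and $\varepsilon$ for Cauchy regressors.

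## 5. Particular configurations

### 5.1. Student regressors

The observation that prompted our question holds in every dimension.

**COROLLARY 2.** *Assume A1–A4. Let $x_j$ have a Student distribution with $\nu_j>2$ degrees of freedom, scaled to unit variance, and let $\nu_1=\min_j\nu_j$. Then $B(\varepsilon)=B_1(\varepsilon)$.*

With normal errors this covers the three estimates in Section 5.1 of Berrendero and Zamar (2001), the LMS being restricted to $\varepsilon\le0.45$. Their computations omit the intercept. That makes no difference here, because the supremum defining $Q(\boldsymbol\theta'\mathbf x)$ is attained at $a=0$.

### 5.2. Uniform and discrete regressors

For other marginals the worst direction need not be a coordinate axis.

**THEOREM 5.** *Assume A1–A3, let $b=1/2$, and let $\varepsilon\uparrow1/2$. Put $N=\lceil2(1-\varepsilon)/(1-2\varepsilon)\rceil$. Then $\liminf B(\varepsilon)/\bar B(\varepsilon)$ is at least*

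(a) *$\sqrt2$, if $w$ is integrable, $p=2$ and the $x_j$ are uniform on $[-1,1]$;*

(b) *$3/2$, if $\chi(z)=\min(|z|,1)$, $p=4$ and the $x_j$ are uniform on $\{1,\dots,N\}$;*

(c) *$\sqrt7$, for the LMS, if $p=7$ and the $x_j$ are uniform on $\{1,\dots,N\}$.*

By (a), the constant in Theorem 1(c) is sharp for each of the four scores listed after Lemma 1. By (b), that constant does not extend to all symmetric marginals. By (c), no bound for the LMS that is uniform in $\varepsilon$ can be smaller than 2.64.

### 5.3. The role of the assumptions

Pairwise independence is not enough. Let $x_1,x_2$ be independent random signs, $x_3=x_1x_2$ and $b=1/2$. By (4), $\bar B(\varepsilon)<\infty$ for $\varepsilon<1/4$. But $x_1+x_2+x_3=-1$ with probability $3/4$, so (3) gives $B(\varepsilon)=\infty$ for $\varepsilon\ge1/8$.

Nor can A4 simply be dropped from Theorem 1(a). Take normal errors, $\chi(z)=1\{|z|>1\}$ and $\varepsilon=b/2$, and let $b\to0$. Then $P(|u|>s)\sim\delta$, so $\delta s^4\to0$. Let each $x_j$ equal $3s$ with probability $2\delta$ and 0 otherwise. Eventually $k(3s/2)\le1/2$, so $Q(x_j)\le\eta$ and $\bar B(\varepsilon)\le1$.

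The variance $\tau^2$ of $x_j$ is at most $18\delta s^2$. Hence, for fixed $t$ and standard normal $Z$,
$$1-Ek(t\tau Z)=\frac{P(|u|\sqrt{1+t^2\tau^2}>s)-P(|u|>s)}{P(|u|\le s)}=o(\delta).$$
Take $b$ small and then $p$ large. The central limit theorem and (3), with $\theta_j=t/\sqrt p$, give $B(\varepsilon)\ge t$. Thus the ratio is unbounded over this family of estimates.

## 6. Bias bound

The regression bias bound of Berrendero and Zamar (2001) requires the uncontaminated distribution of the regressors to be specified up to an affine map. They ask for bounds that avoid this. When the regressors are independent, Corollary 1 gives one that uses only the observed marginals, together with $f_0$ and $\varepsilon$.

Let $\alpha_0$, $\boldsymbol\theta_0$ and $\sigma_0$ now be arbitrary. Let $\hat\sigma(H)$ be the minimum of (1), let $s_-$ solve $(1-\varepsilon)E\chi(u/s_-)=b$, and put
$$\hat B_j(H)=\sup\Big\{t\ge0:\ \sup_aE_Hk(tx_j-a)\ge(1-\varepsilon)\eta\Big\}.$$

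**COROLLARY 3.** *Under the assumptions of Theorem 1 or Theorem 3, let $C$ be the corresponding constant. If $H\in V_\varepsilon(H_0)$ and all $\hat B_j(H)$ are finite, then for every $\mathbf c\in\mathbb R^p$,*
$$|\mathbf c'(\mathbf T(H)-\boldsymbol\theta_0)|\le C\,\frac{\hat\sigma(H)}{s_-}\Big(\sum_jc_j^2\hat B_j(H)^2\Big)^{1/2}.$$

The quantity $\hat B_j(H)$ is finite if every atom of $x_j$ under $H$ has mass less than $(1-\varepsilon)\eta$. For $b=1/2$ and continuous uncontaminated marginals, this is automatic when $\varepsilon\le0.29$. No search over directions is needed. We do not claim that the bound is optimal.

## 7. Concluding remarks

Under A1–A4, the maxbias of an S-estimate is determined by the marginals up to an absolute factor. The freedom from dimension known for Gaussian regressors thus survives, up to that factor, under independence alone.

Several points remain open. The best constant in Theorem 1(a) lies between $3/2$ and 10, and we have not determined it. For the LMS with $\varepsilon>0.45$ we rely on Theorem 3, whose constant grows without bound as $\varepsilon\to1/2$. It would also be useful to have analogous results for $\tau$- and MM-estimates.

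## APPENDIX

**PROOF OF LEMMA 1.** (a) A convex function on $(0,\infty)$ that vanishes at infinity is an integral of the functions $(r^2-t)_+$ against a positive measure. So $w(\cdot/s)$ and $f_0$ are positive mixtures of the functions $e_r(z)=(r^2-z^2)_+$. It suffices to show that $e_r*e_{r'}$ is convex in $z^2$.

The function $\pi e_r$ is the one-dimensional marginal of the indicator of the centered ball of radius $r$ in $\mathbb R^3$. The convolution of two such indicators has the form $V(\|\cdot\|)$ with $V$ nonincreasing. Its marginal is $\pi\int_{z^2}^\infty V(\sqrt t)\,dt$, which is convex in $z^2$.

(b) Here $-k'(z)/z$ is proportional to $e^{-z^2/2}\sinh(sz)/z$. For $z>0$ its logarithmic derivative is
$$-z+s\coth(sz)-1/z\le(s^2/3-1)z.$$
So A4 holds if $s^2\le3$. This is the case for $\varepsilon\le0.45$, because then $P(|u|\le s)\le1/1.1<0.916<P(|u|\le\sqrt3)$. □

The proof of Theorem 2 uses three published results.

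- The grid $\{1,\dots,N\}^n$, ordered coordinatewise, can be partitioned into $N^nc_{N,n}$ chains. Here $c_{N,n}$ is the largest atom of a sum of $n$ independent variables uniform on $\{1,\dots,N\}$ [de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk (1951)].
- For $N\ge2$ and $n\ge3$, $c_{N,n}<\{6/(\pi(N^2-1)n)\}^{1/2}$ [Mattner and Roos (2008)].
- If $r\ge2$ and $1/q+1/r=1$, the ratio $\|\hat f\|_r/\|f\|_q$ is maximized by Gaussian functions, where $\hat f$ is the Fourier transform [Beckner (1975)].

We also use a consequence of Poisson summation. For $c>0$,
$$\sup_a\sum_{l\in\mathbb Z}e^{-c^2(l+a)^2}=\sum_le^{-c^2l^2}=\frac{\sqrt\pi}{c}\sum_le^{-\pi^2l^2/c^2}.\tag{7}$$
We write $\vartheta=\sum_le^{-\pi^2l^2}$, so that $\vartheta<1.001$.

In the proof below, the Fourier reduction follows Ball (1986), and the use of Jensen's inequality in Case 1 follows Esseen (1968). Chain arguments are classical in Littlewood–Offord theory; see Leader and Radcliffe (1994).

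**PROOF OF THEOREM 2(a).** Discard the zero $t_j$. Every $h\in\mathcal K$ is a mixture of the functions $(1-z^2/r^2)_+$. Since (6) is linear in $h$ and the $X_j$ may be rescaled, we can take $h(z)=(1-z^2)_+$.

Let $\xi\sim N(0,2)$, so that $h(z)\le e^{-z^2}=Ee^{i\xi z}$. Let $\varphi_j$ be the characteristic function of $X_j$, and let $\lambda_j=t_j^2/\|\mathbf t\|^2$. By the arithmetic–geometric mean inequality,
$$Eh\Big(\sum_jt_jX_j-a\Big)\le E\prod_j|\varphi_j(t_j\xi)|\le\sum_j\lambda_jE|\varphi_j(t_j\xi)|^{1/\lambda_j}.\tag{8}$$
Fix $j$. Write $t=|t_j|\le1$, $Y=X_j-X_j'$ and $\beta=Eh(Y)>0$. The characteristic function of $Y$ is $D=|\varphi_j|^2$. It is enough to prove that
$$I:=E\big[D(t\xi)^{50/t^2}\big]\le\beta.$$

*Case 1: $\beta\ge1/6$.* Put $d=1-\beta=E\min(1,Y^2)$. We may assume $d>0$. For $y\ne0$ let
$$\psi_y=\frac{1-\cos y\xi}{\min(1,y^2)}.$$
Let $\nu$ be the probability measure obtained by weighting the law of $tY$ with $\min(1,y^2)$. Since $E\min(1,t^2Y^2)\ge t^2d$,
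$$1-D(t\xi)\ge t^2d\int\psi_y\,\nu(dy).$$
The bound $D\le e^{-(1-D)}$ and Jensen's inequality give $I\le\sup_yEe^{-50d\psi_y}$.

Fix $y$, put $m=\min(1,|y|)$, and let $\omega\in(-\pi,\pi]$ be $y\xi$ reduced modulo $2\pi$. In law, $y\xi$ is $m\xi$ plus an independent variable. By the first equality in (7), the density of $\omega$ is therefore at most $\vartheta/(2\sqrt\pi m)$.

Let $0\le r\le1$. If $\psi_y\le r^2$, then $1-\cos\omega\le m^2r^2\le1$, so $|\omega|\le\pi/2$. On that range $1-\cos\omega\ge4\omega^2/\pi^2$, so $|\omega|\le\pi mr/2$. Hence
$$P(\psi_y\le r^2)\le\frac{\sqrt\pi\,\vartheta}{2}\,r\le r.$$
It follows that
$$I\le\Psi(d):=\int_0^1e^{-50dr^2}dr.$$
The function $\Psi$ is convex, $\Psi(0)=1$, and $\Psi(5/6)\le\frac12(6\pi/250)^{1/2}<1/6$. Since $d\le5/6$, we get $\Psi(d)\le1-d=\beta$.

*Case 2: $\beta<1/6$.* Let $\Lambda(z)=(1-|z|)_+\le h(z)$. Both $\hat\Lambda$ and $D$ are nonnegative, so $E\Lambda(Y-a)\le E\Lambda(Y)\le\beta$ for every $a$. Thus $Y$ falls in any closed interval of length one with probability at most $2\beta$.

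Let $N$ be the largest integer strictly less than $1/(2\beta)$. Then $N\ge3$ and $N+1\ge1/(2\beta)$. Let $F^{-1}$ be the quantile function of $Y$, let $V$ be uniform on $(0,1)$, and set
$$y_i=F^{-1}\big((i-1+V)/N\big),\qquad i=1,\dots,N.$$
The law of $Y$ gives mass at least $1/N>2\beta$ to $[y_i,y_{i+1}]$, so $y_{i+1}-y_i>1$. A point chosen uniformly from $y_1,\dots,y_N$ has, unconditionally, the law of $Y$.

Put $n=\lfloor50/t^2\rfloor$, so that $n\ge50$ and $nt^2\ge49$. Generate independent copies $Y_1,\dots,Y_n$ of $Y$ in the way just described, from $V_1,\dots,V_n$. Then
$$I\le E[D(t\xi)^n]=E\exp\{-t^2(Y_1+\dots+Y_n)^2\}.$$
Given the $V_i$, the sum is a function of a uniform point of $\{1,\dots,N\}^n$. Along any chain its values are more than one apart.

For such a set of values $z$ there is $a\in[0,1]$ such that the nonnegative ones are at least $a$ and the negative ones are at most $a-1$. Therefore, by (7),
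$$\sum_ze^{-t^2z^2}\le\sum_le^{-t^2(l+a)^2}\le\frac{\sqrt\pi\,\vartheta}{t}.$$
Summing over the chains and using $N^2-1\ge(N+1)^2/2$, we obtain
$$I\le c_{N,n}\frac{\sqrt\pi\,\vartheta}{t}\le\vartheta\Big(\frac{6}{49(N^2-1)}\Big)^{1/2}\le\vartheta\Big(\frac{48}{49}\Big)^{1/2}\beta<\beta.\qquad\square$$

**PROOF OF THEOREM 2(b).** Now (8) holds with $\xi\sim N(0,1)$. Fix $j$ and drop it from the notation. Let $r=4/t^2\ge4$, let $q\in(1,2)$ be the conjugate exponent, and put $\gamma(z)=e^{-2z^2}$ and $f(z)=E\gamma(z-X)$. The function $|\hat\gamma|^r$ is proportional to the $N(0,t^2)$ density. By Beckner's theorem,
$$E|\varphi(t\xi)|^r=\frac{\|\hat f\|_r^r}{\|\hat\gamma\|_r^r}\le\Big(\frac{\int f^q}{\int\gamma^q}\Big)^{r/q}.\tag{9}$$
Hölder's inequality gives
$$f(z)^q\le\big[E\gamma^q(z-X)\big]^{2-q}\big[E\gamma^{q/2}(z-X)\big]^{2(q-1)}.$$
A Gaussian integral gives
$$\int\big[E\gamma^{q/2}(z-X)\big]^2dz=Ee^{-q(X-X')^2/2}\int\gamma^q.$$
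Applying Hölder's inequality again, now in $z$, we find
$$\int f^q\le\big[Ee^{-q(X-X')^2/2}\big]^{q-1}\int\gamma^q.$$
Since $(q-1)r/q=1$ and $q>1$, the right-hand side of (9) is at most $Eh(X-X')$. □

For any kernel $k$, the supremum defining $Q$ is attained, and $Q(-X)=Q(X)$. The map $t\mapsto Q(tX)$ is continuous, because $k$ is bounded and uniformly continuous. If $X$ is nondegenerate, this map is strictly decreasing on $[0,\infty)$. Indeed, if $a$ is optimal for $tX$ and $0\le\rho<1$, then $Q(\rho tX)\ge Ek(\rho(tX-a))>Q(tX)$.

Call a constant $C$ *valid* for $(k,\eta)$ if, for independent nondegenerate $X_j$, the conditions
$$Q(X_j)\le\eta\ \text{ for all }j,\qquad Q\Big(\sum_jt_jX_j\Big)\ge\eta\tag{10}$$
imply $\|\mathbf t\|\le C$. Note that (10) gives $Q(t_jX_j)\ge\eta$, and hence $|t_j|\le1$.

**LEMMA 2.** (a) *If $C$ is valid for the pair $(k,\eta)$ in (2), then (5) and Corollary 1 hold with this $C$.*

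(b) *Suppose that $Q(\sum_jt_jX_j)\le\max_jQ(X_j)$ for all independent $X_j$ and all $\mathbf t\in[-1,1]^p$ with $\|\mathbf t\|=C$. Then $C$ is valid.*

*Both statements also hold within any class of marginals that is closed under scaling.*

**PROOF.** (a) We may assume $\bar B(\varepsilon)<\infty$. By continuity, $B_j(\varepsilon)>0$ and $X_j=B_j(\varepsilon)x_j$ satisfies $Q(X_j)=\eta$. So $Q(\boldsymbol\theta'\mathbf x)\ge\eta$ implies $\sum_j\theta_j^2/B_j(\varepsilon)^2\le C^2$. Formula (3) now gives (5). The same formula for the regressors $X_j$, together with equivariance and the Cauchy–Schwarz inequality, gives Corollary 1.

(b) If (10) holds with $\|\mathbf t\|>C$, shrink $\mathbf t$ to have norm $C$. It stays in $[-1,1]^p$, and the concentration of the sum becomes strictly larger than $\eta$. This contradicts the hypothesis. □

**PROOF OF THEOREM 1.** Part (a) follows from Theorem 2(a) and Lemma 2, since $Ek(X_j-X_j')\le Q(X_j)$.

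For the other parts we check the hypothesis of Lemma 2(b). Shifts do not affect $Q$, so we center each $X_j$ at its mode, taken to be the center of symmetry in (c) and (d). Write $\lambda_j=t_j^2/\|\mathbf t\|^2$, and let $U,U_1,U_2,\dots$ be independent and uniform on $[-1,1]$.

Ball (1986) proved that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, the density of $\sum_jc_jU_j$ is at most $1/(\sqrt2\|\mathbf c\|)$. Among densities with this bound, the integral of $k$ is largest for the centered uniform density. Thus
$$Q\Big(\sum_jc_jU_j\Big)\le K(\|\mathbf c\|^2/2),\qquad\text{where }K(r)=Ek(\sqrt r\,U).\tag{11}$$
By A4, $K$ is convex.

(c) By Khinchine's representation [Dharmadhikari and Joag-Dev (1988), Chapter 1], we can write $X_j=R_jU_j$ with all factors independent. Let $\|\mathbf t\|^2=2$. Conditioning on the $R_j$ and using (11),
$$Q\Big(\sum_jt_jX_j\Big)\le EK\Big(\sum_j\lambda_jR_j^2\Big)\le\sum_j\lambda_jEK(R_j^2)=\sum_j\lambda_jEk(X_j).\tag{12}$$

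(b) Khinchine's representation now reads $X_j=R_j(1+U_j)$, with $R_j$ of either sign. For $\|\mathbf t\|^2=8$, (12) holds with $4R_j^2$ in place of $R_j^2$. The last equality remains true because $2|U|$ and $1+U$ have the same law.

(d) Write $X_j=R_jZ_j$ with independent standard normal $Z_j$, and let $\|\mathbf t\|=1$. Given the $R_j$, the sum is centered normal with variance $\sum_j\lambda_jR_j^2$. So (12) holds with $K$ replaced by the convex function $K_0(r)=Ek(\sqrt r\,Z_1)$. □

The next lemma is the common step in the proofs of Theorems 3 and 4.

**LEMMA 3.** *Let $k\in\mathcal K$ be a kernel with a bounded continuous derivative, and let $\ell=1-k$. Suppose that, for some constants $A$ and $M>0$ and all $y,z$,*
$$\ell(y+z)\ge\ell(y)+\ell(z)+A\,\ell'(y)\ell'(z)-M\,\ell(y)\ell(z).\tag{13}$$
*If $M\delta<1$, then $\{-\log(1-M\delta)/(M\delta)\}^{1/2}$ is valid for $(k,1-\delta)$.*

**PROOF.** Assume (10). Let $Z_j=t_jX_j-a_j$, where $a_j$ attains $Q(t_jX_j)$, and let $\delta_j=E\ell(Z_j)$. Optimality of $a_j$ gives $E\ell'(Z_j)=0$. Concavity of $\ell(\sqrt\cdot)$ gives $\ell(t_jz)\ge t_j^2\ell(z)$. Together with (10), this yields $t_j^2\delta\le\delta_j\le\delta$.

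If $Y$ is independent of $Z_j$, taking expectations in (13) gives
$$1-ME\ell(Y+Z_j)\le\big(1-ME\ell(Y)\big)(1-M\delta_j).$$
The factors $1-M\delta_j$ are positive, so we may iterate, starting from an arbitrary constant $Y$. Optimizing over that constant,
$$1-M\delta\le1-M\Big[1-Q\Big(\sum_jt_jX_j\Big)\Big]\le\prod_j(1-M\delta_j)\le e^{-M\delta\|\mathbf t\|^2}.\qquad\square$$

**PROOF OF THEOREM 3.** We first show that $c(\delta)$ is valid for the kernel $g(z)=e^{-z^2/2}$. The constant 2 is valid by Theorem 2(b) and Lemma 2(b). For $g$, inequality (13) with $A=1$ and $M=3$ is equivalent to
$$e^{-yz}-1+yz\le2(e^{y^2/2}-1)(e^{z^2/2}-1).$$
By the Cauchy–Schwarz inequality applied to $\sum_{n\ge2}|yz|^n/n!$, the left-hand side is at most
$$(e^{y^2}-1-y^2)^{1/2}(e^{z^2}-1-z^2)^{1/2}.$$
Comparing Taylor coefficients shows that $e^r-1-r\le2(e^{r/2}-1)^2$ for $r\ge0$. So (13) holds and Lemma 3 applies. For the Welsch score, $k$ is a rescaled version of $g$, and the proof is complete.

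In general, let $W$ have density $p_1(z)$ proportional to $w(z/s)\phi(z)$. Then $EW^2=v$ and
$$k(z)=g(z)\,E\cosh(zW).\tag{14}$$
We claim that $E\cosh(zW)\le e^{vz^2/2}$, and use the crossing argument of Karlin and Novikoff (1963).

Let $p_2$ be the $N(0,v)$ density. The ratio $p_1/p_2$ is a log-concave function of the squared argument $r$, so it exceeds 1 on an interval of values of $r$. The two densities give the same integral to every affine function of $r$. Unless they coincide, the interval is therefore bounded, with endpoints $r_1<r_2$. Subtract from the convex function $r\mapsto\cosh(z\sqrt r)$ its affine interpolant at $r_1$ and $r_2$. The product of the difference with $p_1-p_2$ is nonpositive, and integrating it proves the claim.

Thus $g(z)\le k(z)\le g(\kappa z)$, where $\kappa=\sqrt{1-v}$. If (10) holds for $k$ and $\mathbf t$, then it holds for $g$ and $\kappa\mathbf t$. Hence $c(\delta)/\kappa$ is valid for $(k,\eta)$. □

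**PROOF OF THEOREM 4.** For small $\varepsilon$, $s$ stays in a compact subset of $(0,\infty)$. All bounds below are uniform over such $\varepsilon$. The first four derivatives of $\ell=1-k$ are bounded, since $|k^{(i)}|\le\|\phi^{(i)}\|_1/(1-b)$. By (14), $\ell''(0)=1-v$, which is bounded away from zero. As $\ell$ increases with $|z|$, it follows that $\ell(z)\ge c_1\min(1,z^2)$ for some $c_1>0$.

Consider the symmetric function
$$R(y,z)=\ell(y+z)-\ell(y)-\ell(z)-\ell'(y)\ell'(z)/\ell''(0).$$
Both $R$ and $\partial R/\partial y$ vanish when $y=0$. The derivatives of $R$ of order at most two in each variable are bounded. Taylor's formula, applied in each variable that lies in $[-1,1]$, gives
$$|R(y,z)|\le c_2\min(1,y^2)\min(1,z^2).$$
So (13) holds with $M=c_2/c_1^2$, and the constant in Lemma 3 is $1+O(\varepsilon)$. □

**PROOF OF COROLLARY 2.** By Theorem 1(d), it suffices to show that $B_j(\varepsilon)\le B_1(\varepsilon)$. We have $Q(tx_j)=EK_0(t^2V_j)$, where $V_j=(\nu_j-2)/\Gamma_j$ and $\Gamma_j$ is chi-square with $\nu_j$ degrees of freedom.

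If $\nu_j>\nu_1$, then $\Gamma_1$ has the law of $\Gamma_j$ times an independent beta variable. So $V_1$ has the law of $V_j$ times an independent positive factor. This factor has mean one, because $EV_1=EV_j=1$. Since $K_0$ is convex, Jensen's inequality gives $Q(tx_j)\le Q(tx_1)$ for all $t$. □

**PROOF OF THEOREM 5.** As $\varepsilon\uparrow1/2$, we have $\eta\to0$ and $s\to\infty$. Moreover,
$$k(sz)=2(1-\varepsilon)Ew(z-u/s),\tag{15}$$
which tends to $w(z)$ at the continuity points of $w$.

(a) By (15), $k(sz)$ equals $m=2(1-\varepsilon)\int w$ times the density of a variable $W_\varepsilon$, and these variables form a tight family. Put $t=m/(2\eta)$, so that $t\to\infty$. Then $Q(stx_j)\le m/(2t)=\eta$, and hence $\bar B(\varepsilon)\le st$. For fixed $\rho\in(0,1)$,
$$Ek\big(\rho st(x_1+x_2)\big)=\frac{m}{2\rho t}E\Big(1-\frac{|W_\varepsilon|}{2\rho t}\Big)_+=\frac\eta\rho\,(1-o(1)).$$
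So eventually $B(\varepsilon)\ge\sqrt2\rho st$.

(b) Here $\sum_lw(l-a)=1$ for every $a$. By (15), $Q(sx_j)\le2(1-\varepsilon)/N\le\eta$, so $\bar B(\varepsilon)\le s$. Note that $N\eta\to1$.

The atoms of $x_1+\dots+x_p$ within a bounded distance of its center have mass $(m_p+o(1))/N$. Here $m_p$ is the central density of a sum of $p$ independent variables uniform on $[0,1]$, and $m_4=2/3$. For fixed $\rho\in(0,3/4)$, the three central atoms give
$$Q\big(\rho s(x_1+\dots+x_4)\big)\ge\big(\tfrac23(3-2\rho)+o(1)\big)\eta,$$
which eventually exceeds $\eta$. Then $B(\varepsilon)\ge2\rho s$.

(c) Now $\sum_lw(2l-a)=1$ for almost every $a$, so $\bar B(\varepsilon)\le2s$ in the same way. Fix $\rho\in(0,1)$ and center $2\rho s(x_1+\dots+x_7)$ midway between two adjacent central atoms. This gives concentration at least $(2m_7+o(1))\eta$. Since $m_7=5887/11520>1/2$, eventually $B(\varepsilon)\ge2\sqrt7\rho s$. □

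**PROOF OF COROLLARY 3.** Since $E_Hk(tx_j-a)\ge(1-\varepsilon)E_{H_0}k(tx_j-a)$, we have $B_j(\varepsilon)\le\hat B_j(H)$. By A1, for every $(\alpha,\boldsymbol\theta)$ and every $\sigma<\sigma_0s_-$,
$$E_H\chi\big((y-\alpha-\boldsymbol\theta'\mathbf x)/\sigma\big)\ge(1-\varepsilon)E\chi(\sigma_0u/\sigma)>b.$$
Hence $\sigma_0\le\hat\sigma(H)/s_-$. Now apply Corollary 1 to $(\mathbf T(H)-\boldsymbol\theta_0)/\sigma_0$. □
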